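# Portable Assortment Optimization Under Independent Random Parameters: A Tight Locality Ratio and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much revenue an assortment algorithm can guarantee when it sees the choice model only through an exact revenue subroutine. Our main setting is the random parameters logit (RPL) model with parameters that are independent across products and otherwise arbitrary. Without a capacity constraint, every local optimum earns at least one third of the optimal revenue. This constant is tight, even with exchanges of any fixed size, and no positive constant holds under a cardinality constraint. These losses are not inherent in portability. For each fixed ε > 0, we give a randomized polynomial-time algorithm that uses only prices and revenue queries and earns a 1 − ε fraction of the optimum in expectation, under any matroid constraint. Neither guarantee needs a moment assumption. We also show that, among strictly weakly rational models with positive choice probabilities, unconstrained add/delete search is exact for all nonnegative prices precisely for Markov chain models.

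*Key words:* assortment optimization, local search, random parameters logit, revenue oracle, approximation scheme

## 1. Introduction

A firm choosing which products to offer may revise its demand model many times. It therefore benefits from a *portable* optimization method, one that needs only a subroutine returning the expected revenue of an offer set. The basic question about such methods is how much revenue portability costs.

Jagabathula (2016) raised this question and studied ADXOpt, a local search that adds, deletes and exchanges products. He proved that it is optimal for the multinomial logit (MNL) model, with or without a cardinality constraint. His main approximation result concerns the RPL model with independent sub-Gaussian parameters and no capacity constraint. Under side conditions, it guarantees a fraction of the optimum that is at best $\exp(-6\sqrt5\,\sigma\sqrt n)$, where $n$ is the number of products and $\sigma^2$ is the average variance proxy.

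His experiments have $n=100$ and $\sigma\ge2$. The guarantee there is below $e^{-268}$, yet the algorithm performs well. He left open when local search can be trusted, what multi-product moves would gain, and how to handle constraints beyond the MNL model.

We call an RPL model *independent* if its parameters are independent across products. Their distributions may be heavy-tailed and may differ from product to product. Our contributions are the following.

1. **The locality ratio of independent RPL models is exactly 1/3.** In the uncapacitated problem, every local optimum earns a third of the optimal revenue. It even earns a third of the revenue of a clairvoyant firm that observes each customer's preferences. At most $2n$ additions and deletions reach this guarantee from any starting set. Exchanges of any fixed size do not improve the constant. With a cardinality constraint, or with an unrestricted shock common to all products, the worst-case ratio is zero.

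2. **A portable algorithm can come arbitrarily close to the optimum.** We give a randomized polynomial-time approximation scheme (PTAS) for every independent RPL model under any matroid constraint. It uses only prices and exact revenue queries, and its running time bound does not depend on the distributions. The same algorithm handles every choice model of bounded *dispersion*, a nonparametric condition defined in Section 4.3.

3. **Add/delete search is exact only for Markov chain models.** This holds for the uncapacitated problem under mild nondegeneracy conditions, when exactness is required for all nonnegative prices.

The first two results separate the cost of local search from the cost of portability. For independent RPL models, the former is a factor of three without constraints and is unbounded with them, while the latter can be made arbitrarily small. The PTAS has a very large exponent and is a theoretical result. We report no experiments.

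## 2. Relevant literature

Assortment optimization under general random utility models is NP-hard to approximate within $n^{1-\epsilon}$ (Aouad et al. 2018). For mixtures of logits, it is NP-hard with two classes (Rusmevichientong et al. 2014). Désir et al. (2022) give approximation schemes for a fixed number of classes and strong inapproximability in general. An independent RPL model can have exponentially or infinitely many classes.

The closest algorithmic result is the PTAS of Bowers et al. (2025) for independent utilities. It takes explicit discrete distributions as input and treats the unconstrained problem, and its authors name constrained models as a direction for further work. Our scheme needs no description of the distributions and allows a matroid constraint. Their result permits an arbitrary independent no-purchase utility, which ours does not. The click-based MNL model, for which Aouad et al. (2019) give a PTAS, is an independent RPL model with two-point parameters. El Housni and Hennebelle (2026) study related problems with random availability.

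Among general-purpose methods, Berbeglia and Joret (2020) analyze revenue-ordered assortments, and Udwani (2023) obtains constant factors for constrained problems with a submodular order. Gallego and Berbeglia (2022) introduced the clairvoyant benchmark. They show that revenue-ordered assortments earn half of it for the MNL model and for independent utilities with a deterministic outside option. The last step of our locality bound is a threshold argument of their kind, which goes back to Samuel-Cahn (1984). The new step is to derive a threshold inequality from single-product deletions.

The Markov chain model is due to Blanchet et al. (2016). Its tractability by local moves follows from the linear program of Feldman and Topaloglu (2017); see also the greedy method of Gallego and Lu (2021). Our contribution there is the converse.

Our PTAS uses the idea of enumerating a small sample of an unknown solution and completing it by linear programming (Arora et al. 1999; see also Lipton et al. 2003 and Barman 2015). It rounds with the method of Chekuri et al. (2009). The new ingredient is that revenues of sets of at most three products control a Cramér–von Mises-type distance between assortments. That distance in turn controls the revenues of large sets.

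## 3. Model and algorithms

Products $N=\{1,\dots,n\}$, with $n\ge2$, have prices $p_i>0$. The no-purchase option is $0$, and $p_0=0$. An offer set $S$ earns $R(S)=\sum_{i\in S}p_iP_i(S)$. We write $S+j$ for $S\cup\{j\}$ and $S-j$ for $S\setminus\{j\}$, and set
$$a_i=P_i(\{i\})>0,\qquad r_i=R(\{i\})=p_ia_i .$$

The feasible sets are the independent sets of a matroid, given by an independence oracle. Examples are no constraint, a cardinality constraint, and caps on nested product categories. We discard products that are infeasible on their own, and write OPT for the best feasible revenue. The revenue subroutine is exact and may be called on any subset. A call, or an arithmetic operation on its output, counts as one step.

In the RPL model,
$$P_i(S)=\mathbb E\left[\frac{e^{\beta_i}}{1+\sum_{j\in S}e^{\beta_j}}\right],$$
where the $\beta_i$ are random variables in $[-\infty,\infty)$. We use the standard description by an exponential race. Let $E_0,\dots,E_n$ be independent unit exponentials, independent of $\beta$, and put $\tau_0=E_0$ and $\tau_i=E_ie^{-\beta_i}$. The customer takes the option in $S+0$ with the smallest $\tau_i$. The clairvoyant revenue is
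$$\mathrm{CL}=\mathbb E\max\{p_i: i\in N+0,\ \tau_i\le\tau_0\}\ \ge\ \mathrm{OPT}.$$

### 3.1. Local search

A feasible set is a *local optimum* if no feasible addition or deletion increases its revenue. It is a *strict $k$-local optimum* if every other feasible set obtained by at most $k$ additions and at most $k$ deletions earns strictly less.

For the uncapacitated problem, consider the following restricted search.

> **ADOpt.** Start from any $S$. While one of the following moves strictly increases revenue, make it:
> - add a product $j$ with $p_j>R(S)$;
> - delete a product $i$ with $p_i\le R(S)$.

We call $S$ *settled* if ADOpt stops at $S$. Every local optimum is settled.

### 3.2. The approximation scheme

The scheme takes parameters $\varepsilon\in(0,1)$ and $\kappa\ge1$. For independent RPL models, $\kappa=18$ suffices. Set
$$M=\lceil20\kappa^3/\varepsilon^2\rceil,\qquad\delta=M^{-16},\qquad\gamma=\delta^4,\qquad\eta=\delta^9 .$$

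For the models we consider, $\max_ir_i\le\mathrm{OPT}\le n\max_ir_i$. By trying $O(\log n)$ price scalings, we may therefore assume $1/2\le\mathrm{OPT}\le1$.

The *size* of product $i$ is $s_i=a_i(1+p_i)$, and $s(x)=\sum_is_ix_i$. Product $i$ is *large* if $s_i>\eta$ and *small* otherwise. Small products with $p_i\ge1/\delta$ are *premium*. The remaining small products form the price bands
$$N_c=\{i\text{ small}:c\delta\le p_i<(c+1)\delta\},\qquad c=0,\dots,\delta^{-2}-1 .$$

For distinct products, define the interactions
$$m(i,j)=r_i+r_j-R(\{i,j\}),$$
$$m(i,j,k)=R(\{i,j,k\})-R(\{i,j\})-R(\{i,k\})-R(\{j,k\})+r_i+r_j+r_k .$$
Let $L$ range over the sets of one or two products, and let $s_L=\prod_{j\in L}s_j$. Define the seminorm
$$\|d\|=\max_{c,L}\frac1{s_L}\Big|\sum_{i\in N_c\setminus L}d_i\,m(i,L)\Big| .$$

A *seed* is a set $K\subseteq N$ with $|K|\le2M/\eta$. Let $y^K_i=\max\{1,\eta/s_i\}$ for $i\in K$, and $y_i^K=0$ otherwise. The *cell* $Q_K$ consists of the points $x$ in the matroid polytope with
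$$x_i=\mathbf 1\{i\in K\}\ \text{ for large }i,\qquad s(x)\le M,\qquad\|x-y^K\|\le\gamma .$$
Finally, let $f(x)$ be the expected revenue when each product $i$ is offered independently with probability $x_i$.

> **SeedOpt.** For each price scaling and each seed $K$ with $Q_K\neq\emptyset$:
> 1. Find any $x\in Q_K$.
> 2. Estimate each $\partial_if(x)=\mathbb E[R(S+i)-R(S-i)]$ by an average $\hat g_i$ over $\lceil n^4/\varepsilon^2\rceil$ sets $S$ drawn with independent marginals $x$.
> 3. Maximize $\hat g\cdot x'$ over $x'\in Q_K$.
> 4. Round the maximizer to a feasible set by randomized swap rounding.
>
> Return the best set found.

Thus SeedOpt takes one linearized improvement step in each of polynomially many large neighborhoods.

## 4. Theoretical guarantees

All proofs are in the appendix.

### 4.1. The locality ratio

**Theorem 1 (One third for independent RPL).** *In the uncapacitated problem under any independent RPL model, every settled set $S$, and hence every local optimum, satisfies*
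$$R(S)\ge\mathrm{CL}/3\ge\mathrm{OPT}/3 .$$

The difficulty is that several cheap products can jointly block an expensive one, so that deleting any one of them releases almost no demand. The next lemma shows that, under independence, a profitable joint deletion is still signaled by some single deletion.

**Lemma 1 (Single deletions suffice).** *Under an independent RPL model, let $z=R(S)$ and $B=\{i\in S:p_i>z\}$. If $R(S-i)\le z$ for all $i\in S\setminus B$, then $R(B)\le z$.*

The constant in Theorem 1 is best possible, and neither of its hypotheses can simply be dropped.

**Theorem 2 (Limits of local search).** *Fix $k\ge1$ and $\epsilon>0$.*

*(a) Some uncapacitated independent RPL instance has a strict $k$-local optimum $S$ with $R(S)\le(1/3+\epsilon)\mathrm{OPT}$. ADXOpt, started from the empty set, returns this $S$.*

*(b) For every capacity $C\ge3$, some independent RPL instance has a strict $k$-local optimum $S$ with $R(S)\le(6k/C)\mathrm{OPT}$.*

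*(c) If a common two-valued shock may be added to independent parameters, some uncapacitated instance has a strict $k$-local optimum $S$ with $R(S)\le\epsilon\,\mathrm{OPT}$.*

The parameters in these examples are bounded. So 1/3 is also the exact worst case over independent sub-Gaussian models, for the add, delete and exchange neighborhood of Jagabathula (2016).

We next identify the models whose ratio is one. Call a choice model *nondegenerate* if $0<P_i(S+j)\le P_i(S)$ and $P_0(S+j)<P_0(S)$ for all $S$, $i\in S$ and $j\notin S$. Strict weak rationality with positive choice probabilities implies this. In a Markov chain model, the customer moves among products according to a fixed chain until she reaches an offered product or leaves.

**Theorem 3 (Ratio one).** *For a nondegenerate choice model and the uncapacitated problem, the following are equivalent.*

*(i) For every nonnegative price vector, every local optimum with respect to additions and deletions is optimal.*

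*(ii) The model is a Markov chain model.*

### 4.2. Reaching the guarantee in polynomial time

ADXOpt caps the number of removals, so it may stop before reaching a local optimum. Theorem 1 needs only a settled set, which is easy to find.

**Theorem 4 (Convergence).** *From any starting set, ADOpt stops after at most $2n$ moves and $O(n^2)$ revenue queries. In the uncapacitated problem under an independent RPL model, its output earns at least $\mathrm{CL}/3$.*

Running ADOpt after any heuristic therefore secures the guarantee without reducing revenue.

### 4.3. Near-optimality under a matroid constraint

We describe a choice model by a random customer type $\omega$ and ranks $T_1,\dots,T_n\in[0,\infty]$. Given $\omega$, the ranks are independent and have no atoms in $[0,\infty)$. Product $i$ is *acceptable* if $T_i<\infty$. The customer buys the acceptable offered product of smallest rank, if there is one. Every distribution over preference lists has such a description, since $\omega$ may be the whole list.

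Let $\alpha_i=\Pr(T_i<\infty\mid\omega)$, so that $\mathbb E\alpha_i=a_i$. The model has *dispersion at most $\kappa$* if some such description satisfies
$$\big(\mathbb E\alpha_i^4\big)^{1/4}\big(\mathbb E\alpha_i^{-1/2}\big)^2\le\kappa\qquad\text{for all }i .$$
This condition limits how much the acceptance probability of a product varies across types. It does not restrict how the types rank acceptable products.

**Theorem 5 (Portable PTAS).** *Suppose that the choice model has dispersion at most $\kappa$. For any positive prices and any matroid constraint, SeedOpt runs in time $n^{\operatorname{poly}(\kappa/\varepsilon)}$ and returns a feasible set with expected revenue at least $(1-20\varepsilon)\mathrm{OPT}$. Apart from the bound $\kappa$, it accesses the model only through exact revenue queries.*

**Proposition 1 (Models of bounded dispersion).**

*(a) Consider an RPL model with $\beta_i=Z_i+Y_i$, where the $Z_i$ are independent with arbitrary distributions. Let the vector $Y$ be independent of $Z$, with any joint distribution satisfying $\mathbb Ee^{tY_i}\le e^{\sigma^2t^2/2}$ for all $i$ and $t$. Then the dispersion is at most $18e^{9\sigma^2/4}$.*

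*(b) Independent atomless utilities with a deterministic no-purchase utility have dispersion 1.*

Taking $Y=0$ and rescaling $\varepsilon$ gives the following.

**Corollary 1.** *One randomized algorithm, using exact revenue queries and time $n^{\operatorname{poly}(1/\varepsilon)}$, earns at least $(1-\varepsilon)\mathrm{OPT}$ in expectation for every independent RPL model and every matroid constraint.*

Theorem 5 rests on three lemmas. They assume dispersion at most $\kappa$ and $1/2\le\mathrm{OPT}\le1$.

**Lemma 2 (A good cell exists).** *There are a feasible set $S^\circ$ and a seed $K$, containing the same large products, such that*
$$R(S^\circ)\ge(1-\varepsilon)\mathrm{OPT},\qquad s(\mathbf 1_{S^\circ})\le M/2,\qquad\|\mathbf 1_{S^\circ}-y^K\|\le\gamma/2 .$$

**Lemma 3 (Revenue is nearly affine on a cell).** *For every seed $K$ and all $x,x'\in Q_K$,*
$$|f(x')-f(x)-\nabla f(x)\cdot(x'-x)|\le3\varepsilon .$$

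**Lemma 4 (Rounding).** *Swap rounding of any $x\in Q_K$ gives a feasible set $S$ with $\mathbb ER(S)\ge f(x)-\varepsilon$.*

## 5. Summary and discussion

**Summary.** For independent RPL models, uncapacitated local search has worst-case ratio exactly 1/3, however heterogeneous the customers are. Exchanges of any fixed size neither raise this ratio nor give a constant under capacity constraints. Revenue queries nevertheless carry enough information for a PTAS under any matroid constraint.

**Future work.** SeedOpt enumerates very large seeds, and a practical scheme would need a better way to select cells. We do not know whether a portable PTAS exists for independent utilities with an arbitrary no-purchase distribution, where the dispersion can be unbounded. Theorem 3 also leaves open which models make local search exact when exchanges are allowed.

# Appendix

## A. Proofs for Section 4.1

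Under an independent RPL model, the times $\tau_i$ are independent. With $W_i=e^{\beta_i}$, the hazard rate of $\tau_i$ is
$$\lambda_i(t)=\frac{\mathbb E[W_ie^{-tW_i}]}{\mathbb E[e^{-tW_i}]},\qquad t>0 .$$
It is continuous and integrable on bounded intervals. It is also nonincreasing, since its derivative is minus the variance of $W_i$ under an exponentially tilted law. Put $\lambda_0=1$, and define
$$G_S(t)=\prod_{j\in S+0}\Pr(\tau_j>t),\qquad V_S(t)=\frac1{G_S(t)}\int_t^\infty G_S(u)\sum_{j\in S}\lambda_j(u)p_j\,du .$$

Here $V_S(t)$ is the expected payment given that the race is undecided at time $t$. It is bounded and locally absolutely continuous, and
$$V_S(0)=R(S),\qquad-V_S'=\sum_{j\in S+0}\lambda_j(p_j-V_S).\tag{1}$$
Consequently, every locally absolutely continuous function $U$ satisfies, almost everywhere,
$$-\big(G_S(U-V_S)\big)'=G_S\Big[-U'-\sum_{j\in S+0}\lambda_j(p_j-U)\Big].\tag{2}$$

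**Proof of Lemma 1.** Write $V=V_S$ and $A=S\setminus B$. For $i\in A$, let $\Delta_i=V-V_{S-i}$, so that $\Delta_i(0)\ge0$. By (1) and (2),
$$-\Delta_i'=\lambda_i(p_i-V)-\Delta_i\sum_{j\in S+0-i}\lambda_j,\qquad(G_{S-i}\Delta_i)'=G_{S-i}\lambda_i(V-p_i).\tag{3}$$
Define a potential and its running minimum:
$$\Phi=V-\sum_{i\in A}\Delta_i^+,\qquad q(t)=\min_{0\le u\le t}\Phi(u)\le z .$$
We will show that $\Phi(0)\ge V_B(0)$. This proves the lemma, since $\Phi(0)\le z$.

*Step 1: a differential inequality.* Let $A^-(t)=\{i\in A:\Delta_i(t)<0\}$ and $I(t)=B\cup\{0\}\cup A^-(t)$. If $i\in A^-(t)$, the second identity in (3) forces $V(u)<p_i$ for some $u<t$. Since $\Phi\le V$,
$$p_i>q(t)\qquad\text{for all }i\in A^-(t).\tag{4}$$

Almost everywhere, $(\Delta_i^+)'=\Delta_i'\mathbf 1\{\Delta_i\ge0\}$, because $\Delta_i'=0$ almost everywhere on $\{\Delta_i=0\}$. So (1) and (3) give
$$-\Phi'=\sum_{j\in I}\lambda_j(p_j-V)+\sum_{i\in A\setminus A^-}\Delta_i\sum_{j\in S+0-i}\lambda_j\ \ge\ \sum_{j\in I}\lambda_j(p_j-\Phi).\tag{5}$$
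The inequality holds because $\Delta_i\ge0$ and $I\subseteq S+0-i$ for each $i\in A\setminus A^-$.

*Step 2: the potential initially equals its running minimum.* Let
$$h(t,b)=\sum_{j\in B}\lambda_j(t)(p_j-b)-b .$$
For fixed $b\le z$, this is nonincreasing in $t$. Let $t^*=\inf\{t>0:h(t,q(t))<0\}$, which may be infinite. We claim that $\Phi=q$ on $(0,t^*)$.

Suppose instead that $\Phi(t_1)>b:=q(t_1)$ for some $t_1<t^*$. Let $t_0$ be the last time before $t_1$ at which $\Phi=b$. On $(t_0,t_1)$ we have $q=b$, $\Phi\ge b$ and $h(t,b)\ge0$. By (4) and (5), on this interval
$$-\Phi'\ge h(t,b)-(\Phi-b)\sum_{j\in I}\lambda_j\ge-(\Phi-b)\sum_{j\in S+0}\lambda_j .$$
Hence $G_S(\Phi-b)$ is nonincreasing there. But it is zero at $t_0$ and positive at $t_1$, a contradiction.

*Step 3: comparison with $V_B$.* On $(0,t^*)$, Step 2 and (4) show that the terms of (5) indexed by $A^-$ are nonnegative. Dropping them and applying (2), we find that $G_B(\Phi-V_B)$ is nonincreasing on this interval.

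If $t^*=\infty$, this function tends to zero, so it is nonnegative at $0$. Otherwise, choose $t_\ell\to t^*$ with $h(t_\ell,q(t_\ell))<0$. Since $h$ is nonincreasing in time,
$$V_B(t_\ell)-q(t_\ell)=\frac1{G_B(t_\ell)}\int_{t_\ell}^\infty G_B(u)\,h(u,q(t_\ell))\,du<0 .$$
Thus $V_B(t_\ell)\le\Phi(t_\ell)$, and by continuity $V_B(t^*)\le\Phi(t^*)$. In both cases $\Phi(0)\ge V_B(0)$. □

**Proof of Theorem 1.** Let $S$ be settled, and keep the notation $z$, $B$ and $h$. Lemma 1 gives
$$\int_0^\infty G_B(t)h(t,z)\,dt=R(B)-z\le0 .$$
Both $e^tG_B(t)$ and $h(t,z)$ are nonincreasing, and the former is positive. Chebyshev's integral inequality for the probability measure $e^{-t}dt$ therefore yields $\int_0^\infty e^{-t}h(t,z)\,dt\le0$. With $v_i=\int_0^\infty e^{-t}\lambda_i(t)\,dt$, this reads
$$\sum_{i\in B}v_i(p_i-z)\le z.\tag{6}$$

Given that the race under $S$ is undecided at time $t$, product $i\in S$ wins with probability
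$$\int_0^\infty\frac{G_S(t+u)}{G_S(t)}\lambda_i(t+u)\,du\le\int_0^\infty e^{-u}\lambda_i(u)\,du=v_i .$$
The same calculation for the set $\{i\}$ gives $a_i\le v_i$. By (6), for every $t$,
$$V_S(t)\le z+\sum_{i\in B}v_i(p_i-z)\le2z .$$

For $j\notin S$, applying (2) to the set $S+j$ with $U=V_S$ gives
$$R(S+j)-R(S)=\int_0^\infty G_{S+j}\,\lambda_j\,(p_j-V_S)\,dt .$$
This is positive if $p_j>2z$. Since $S$ is settled, every product priced above $2z$ must lie in $B$. Using (6) again,
$$\mathrm{CL}\le2z+\sum_{i\in B}a_i(p_i-2z)^+\le3z .\qquad\square$$

**Proof of Theorem 2.** Give the products independent, finitely supported *levels* $X_i$, and set $\beta_i=\Lambda X_i$. As $\Lambda\to\infty$, the customer buys an offered product of highest level, provided that level is positive. In our examples, products that can tie at a positive level have equal prices. We compute revenues in this limit. The finitely many strict inequalities that we obtain persist for large finite $\Lambda$. Any unassigned probability is placed on level $-1$.

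(a) Take $\theta$ small and let $c=1-5k\theta$.

- Product 1 has price 1. Its level is 5 with probability $1-\theta$ and 2 with probability $\theta$.
- Product 2 has price $c/\theta$. Its level is 3 with probability $\theta$.
- There are $\lceil\theta^{-2}\rceil$ fillers of price $c+1-2\theta$. Each has level 4 with probability $\theta^3$ and level 1 with probability $\theta$.

The set $S=\{1,2\}$ earns $1+\theta(c-\theta)$. Consider any other set with at most $k$ fillers.

- If it contains 1 and 2, a filler sells only when product 1 has level 2 and some filler has level 4. The conditional expected payment then falls from $c+1-\theta$ to $c+1-2\theta$.
- If it contains 1 but not 2, it earns at most $1+k\theta^4$.
- If it omits 1, it earns at most $c+4k\theta<1$.

So $S$ is a strict $k$-local optimum. The same bounds show that ADXOpt adds product 1, then adds product 2, and stops.

Now offer $N-1$ and let $\theta\to0$. With probability tending to one, no filler has level 4 and some filler has level 1. The revenue from product 2 tends to 1, and the revenue from the fillers tends to 2. Hence $R(N-1)\to3$, while $R(S)\to1$.

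(b) Use three kinds of products.

- One blocker has price 1 and level 2.
- There are $C-1$ decoys of price 2, each at level 3 with probability $1/C$.
- There are $C$ targets of price $1/(3k\theta)$, each at level 1 with probability $\theta$.

Let $S$ consist of the blocker and the decoys. It earns $2-g$, where $g=(1-1/C)^{C-1}>1/3$. Any other feasible set containing the blocker lacks a decoy and sells no target, so it earns less. A set with no blocker and at most $k$ targets earns at most $2(1-g)+1/3<2-g$. As $\theta\to0$, the revenue from offering all the targets tends to $C/(3k)$. Since $2-g<2$, the claim follows.

(c) Let $\beta_i=\Lambda(X_i-Y)$, where $Y$ is 0 or 3 with equal probability. Take $k+1$ products of price 1, each with level 2 or 4 with equal probability. Add one product of price $H>1$ and level 1.

In the limit, $R(N)\le1$. After at most $k$ deletions a cheap product remains, so the expensive one never sells. If any cheap product was deleted, sales fall strictly when $Y=3$. Deleting only the expensive product strictly lowers revenue for every finite $\Lambda$, since removing the highest-priced product does so in every MNL model. Thus $N$ is a strict $k$-local optimum. The expensive product alone earns $H/2$ in the limit, and $H$ is arbitrary. □

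**Proof of Theorem 3.** Let $x(S)\in\mathbb R^n$ be the vector of purchase probabilities. A Markov chain model has initial probabilities $\nu$ and a substochastic transition matrix $\rho$. Its vector $x(S)$ is determined by
$$x+(I-\rho^\top)y=\nu,\qquad x_j=0\ \ (j\notin S),\qquad y_j=0\ \ (j\in S),\tag{7}$$
where $y_j\ge0$ is the expected number of visits to an unoffered product $j$. *Flipping* $j$ means adding it if it is absent and deleting it if it is present.

(ii) ⇒ (i). Nondegeneracy gives $\nu=x(N)>0$. Fix $S$, and let $u_j$ stand for $y_j$ if $j\in S$ and for $x_j$ otherwise. The first equation in (7) determines the other variables as affine functions of $u$. Hence $R(S')=R(S)+\sum_jc_ju_j(S')$ for some constants $c_j$, where $u(S')\ge0$. After flipping $j$ in $S$, only $u_j$ is nonzero, and $u_j\ge\nu_j>0$. If $S$ is a local optimum, then every $c_j\le0$, so $S$ is optimal.

(i) ⇒ (ii). Let $D(S)$ be the matrix whose $j$th column is $x(S+j)-x(S-j)$. Its off-diagonal entries are nonpositive, and its column sums are positive. So $D(S)$ and all its principal submatrices are invertible, with nonnegative inverses.

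Fix $i$, and take as prices $p$ the $i$th row of $D(\{i\})^{-1}$. At $\{i\}$, every addition leaves revenue unchanged, and deleting $i$ loses 1. Thus $p_i>0$. By (i), the sets $\{i\}$ and $\{i,j\}$ are all optimal.

We claim that at any optimal set $S$, at most one flip strictly loses revenue. Let $q^k$ be the vector such that flipping $k$ in $S$ lowers $q^k\cdot x$ by 1, while every other flip leaves it unchanged.

- For $k\in S$, the vector $q^k$ is a row of $D(S)^{-1}$, so it is nonnegative. By (i), $S$ maximizes $q^k\cdot x(\cdot)$.
- For $k\notin S$, we have $q^k=-e_k/P_k(S+k)$, where $e_k$ is the $k$th unit vector. So $S$ is again a maximizer.

Now $p=\sum_k\ell_kq^k$, where $\ell_k\ge0$ is the loss from flipping $k$. If $\ell_k>0$, every $p$-optimal set must also maximize $q^k\cdot x(\cdot)$. Then $q^k$ is orthogonal to the $n-1$ independent vectors $x(\{i,j\})-x(\{i\})$, $j\ne i$. Since the $q^k$ are linearly independent, this holds for at most one $k$, which proves the claim.

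Next, every set containing $i$ is optimal, by induction on its size. Suppose that this holds up to the size of some $S\ni i$. Deleting any $j\in S-i$ then leaves revenue unchanged. If deleting $i$ did too, invertibility of the principal submatrix of $D(S)$ on $S$ would force $p_i=0$. So deleting $i$ is the one losing flip, and every $S+j$ is optimal.

It follows that $p$ is a positive multiple of the $i$th row of $D(N)^{-1}$, and that $p\cdot x(S)=p\cdot x(N)$ whenever $i\in S$. Since $i$ was arbitrary, the vector $D(N)^{-1}(x(N)-x(S))$ vanishes on $S$, for every $S$.

Following Blanchet et al. (2016), set $\nu=x(N)$, $\rho_{jj}=0$, and $\rho_{ji}=(P_i(N-j)-P_i(N))/\nu_j$ for $i\ne j$. Then $\rho\ge0$ has row sums below one, and $D(N)=(I-\rho^\top)\operatorname{diag}(\nu)$. Hence (7) holds with $y=\operatorname{diag}(\nu)D(N)^{-1}(\nu-x(S))$. □

## B. Proof for Section 4.2

**Proof of Theorem 4.** Revenue increases at every move. A deleted product is priced at or below the current revenue, so it never again qualifies for addition. Each product is therefore added at most once and deleted at most once. Finding a move takes $O(n)$ queries. The final set is settled, so Theorem 1 applies. □

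## C. Proofs for Section 4.3

**Proof of Proposition 1.** (a) Take $\omega=(Y,\tau_0)$. Let $T_i=\tau_i$ if $\tau_i<\tau_0$, and $T_i=\infty$ otherwise. Then $\alpha_i=\phi_i(X_i)$, where
$$X_i=\tau_0e^{Y_i},\qquad\phi_i(x)=\mathbb E\big[1-\exp(-xe^{Z_i})\big].$$
The function $\phi_i$ is increasing and concave, with $\phi_i(0)=0$. Hence
$$\min\{1,X_i\}\le\alpha_i/\phi_i(1)\le\max\{1,X_i\}.$$
We have $\mathbb EX_i^4\le24e^{8\sigma^2}$ and $\mathbb EX_i^{-1/2}\le\sqrt\pi\,e^{\sigma^2/8}$. So the dispersion is at most
$$(1+24e^{8\sigma^2})^{1/4}(1+\sqrt\pi\,e^{\sigma^2/8})^2\le18e^{9\sigma^2/4}.$$

(b) Take $\omega$ constant. Let $T_i$ be a fixed positive, strictly decreasing function of the utility of $i$ when that utility exceeds the no-purchase utility, and $T_i=\infty$ otherwise. Then each $\alpha_i$ is constant. □

**Preliminaries.** Write $\|\cdot\|_2$ and $\|\cdot\|_4$ for norms over $\omega$. By Jensen's inequality, the dispersion bound implies
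$$\|\alpha_i\|_4\le\kappa a_i,\qquad\mathbb E(a_i/\alpha_i)^{1/2}\le\sqrt\kappa.\tag{8}$$
We often use $\kappa^3\le M/20$ and $1/M\le\varepsilon/20$. Let $F_i(t)=\Pr(T_i<t\mid\omega)$, so that $F_i(\infty)=\alpha_i$. Integrals against $dF_i$ are over $[0,\infty)$.

For a list $U$ of products, define
$$m(U)=\mathbb E\big[\text{price of the worst-ranked entry of }U;\ \text{all entries are acceptable}\big].$$
Repeated entries are treated as copies that are independent given $\omega$. Then
$$R(S)=\sum_{\emptyset\ne U\subseteq S}(-1)^{|U|-1}m(U).$$
Indeed, among the subsets of the acceptable offered products, those whose worst member is the $r$th best carry total sign $\mathbf 1\{r=1\}$. So this definition agrees with the one in Section 3.2.

By Hölder's inequality, $m(U)\le\kappa^3\prod_{i\in U}s_i$ for lists of length at most three. Therefore, if $|d_i|s_i\le\eta$ for all $i\in N_c$, then
$$\Big|\sum_{i\in N_c\cap L}d_im(i,L)\Big|\le2\kappa^3\eta s_L.\tag{9}$$

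We also need a bound on second derivatives. Fix $i\ne j$, and let $J$ be a customer's choice among the other offered products and option 0. The second difference of her payment in $i$ and $j$ is zero unless she prefers both $i$ and $j$ to $J$. In that case it equals $p_J$ minus the price of the worse-ranked of the two. Bound $p_J$ by the total price of the other acceptable offered products. For $w\in[0,1]^N$ with $s(w)\le2M$, this gives
$$|\partial_i\partial_jf(w)|\le\kappa^3a_ia_j(p_i+p_j+2M)\le2\kappa^3Ms_is_j.\tag{10}$$
If $i$ and $j$ are both premium, the middle expression is also at most $4\kappa^3M\delta s_is_j$.

**Proof of Lemma 2.** *Step 1: trimming an optimal set.* Write $a(S)=\sum_{i\in S}a_i$. Using $e^{-x}\le x^{-1/2}$, the convexity of $x^{-1/2}$, and (8), we get for nonempty $S$
$$P_0(S)\le\mathbb E\Big(\sum_{i\in S}\alpha_i\Big)^{-1/2}\le a(S)^{-1/2}\sum_{i\in S}\frac{a_i}{a(S)}\,\mathbb E\Big(\frac{a_i}{\alpha_i}\Big)^{1/2}\le\sqrt{\frac{\kappa}{a(S)}} .$$

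Let $b=\kappa/\varepsilon^2$, and let $S^*$ be optimal. If $a(S^*)\le b$, take $S^\circ=S^*$. Otherwise, list $S^*$ by decreasing price and let $S^\circ$ be the shortest prefix with $a(S^\circ)\ge b$. In either case $a(S^\circ)\le2b$.

In the second case, let $\underline p$ be the lowest price in $S^\circ$. Since $P_0(S^\circ)\le\varepsilon$, we have $R(S^\circ)\ge(1-\varepsilon)\underline p$. A customer pays less under $S^\circ$ than under $S^*$ only if she buys nothing from $S^\circ$, and the loss is then at most $\underline p$. Hence
$$\mathrm{OPT}\le R(S^\circ)+\varepsilon\underline p\le R(S^\circ)/(1-\varepsilon).$$

To bound the size of $S^\circ$, offer each of its products independently with probability $\theta=1/(4\kappa^2b)$. The resulting set is feasible. A product sells whenever it is the only acceptable one offered, so
$$1\ge\sum_{i\in S^\circ}\theta p_i\Big(a_i-\theta\sum_{j\in S^\circ-i}\mathbb E\alpha_i\alpha_j\Big)\ge\frac\theta2\sum_{i\in S^\circ}r_i .$$
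Therefore $s(\mathbf 1_{S^\circ})\le2b+8\kappa^2b\le M/2$.

*Step 2: sampling a seed.* Put each $i\in S^\circ$ into $K$ independently with probability $\min\{1,s_i/\eta\}$. All large products of $S^\circ$ are included, and $\mathbb E|K|\le M/(2\eta)$.

Let $\zeta=y^K-\mathbf 1_{S^\circ}$. Its coordinates are independent and centered, and they vanish outside the small products of $S^\circ$. They satisfy $\operatorname{Var}\zeta_i\le\eta/s_i$ and $|\zeta_i|s_i\le\eta$.

For fixed $\omega$ and any constants $b_i$,
$$\mathbb E_K\sup_t\Big|\sum_i\zeta_ib_iF_i(t)\Big|^2\le4\sum_ib_i^2\alpha_i^2\operatorname{Var}\zeta_i.\tag{11}$$
To see this, write $F_i(t)=\alpha_i\Pr(\tilde T_i<t)$, with auxiliary times $\tilde T_i$ independent of $K$. By Jensen's inequality, it suffices to prove the bound when these times are fixed. The supremum is then a maximum of partial sums of the independent centered variables $\zeta_ib_i\alpha_i$, so Doob's $L^2$ inequality applies.

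Define
$$\Xi_c=\sup_t\Big|\sum_{i\in N_c}\zeta_iF_i(t)\Big|+2\sup_t\Big|\sum_{i\in N_c}\zeta_ip_iF_i(t)\Big| .$$
By (8) and (11),
$$\mathbb E_K\sum_c\|\Xi_c\|_2^2\le32\kappa^2\eta\,s(\mathbf 1_{S^\circ})\le16\kappa^2\eta M .$$
By Markov's inequality, some $K$ has both $|K|\le2M/\eta$ and $\|\Xi_c\|_2\le8\kappa\sqrt{\eta M}$ for all $c$. Fix this $K$.

Now fix $L$. Condition on $\omega$ and on the ranks of the members of $L$. If some member is unacceptable, the contribution to $m(i,L)$ is zero. Otherwise, let $t$ and $p'$ be the rank and price of the worst member. The conditional contribution is then
$$p'F_i(t)+p_i(\alpha_i-F_i(t)).$$
Summing against $\zeta_i$ over $N_c$ gives at most $\max\{1,p'\}\,\Xi_c$ in absolute value. By Cauchy–Schwarz and (8),
$$\Big|\sum_{i\in N_c}\zeta_im(i,L)\Big|\le\kappa^2s_L\|\Xi_c\|_2 .$$
Together with (9), this yields $\|\zeta\|\le8\kappa^3\sqrt{\eta M}+2\kappa^3\eta\le\gamma/2$. □

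**Proof of Lemma 3.** Write $x'-x=d+d^{\mathrm p}$, where $d$ is supported on the price bands and $d^{\mathrm p}$ on the premium products. We have $|d_i|\le1$, $\sum_i|x_i'-x_i|s_i\le2M$ and $\|d\|\le2\gamma$. By (9),
$$\Big|\sum_{i\in N_c}d_im(i,L)\Big|\le3\gamma s_L\qquad\text{for all }c\text{ and }L.\tag{12}$$
The main task is to show that
$$|\nabla f(w)\cdot d|\le\varepsilon\qquad\text{for every }w\in[0,1]^N\text{ with }s(w)\le2M.\tag{13}$$

Fix a band $N_c$, and put
$$\bar p=c\delta,\qquad D(t)=\sum_{i\in N_c}d_iF_i(t),\qquad\bar D=\sum_{i\in N_c}|d_i|\alpha_i,\qquad u=u_c=\delta^2+\sum_{i\in N_c}|d_i|s_i .$$
Then
$$|D(t)|\le\bar D,\qquad\|\bar D\|_4\le\frac{\kappa u}{1+\bar p},\qquad\frac\gamma\delta\le\delta u,\qquad\sum_cu_c\le3M .$$

*Step 1: pairs.* By (12), $|\sum_{i,j\in N_c}d_id_jm(i,j)|\le3\gamma u$. Replacing both prices by $\bar p$ turns this sum into $\bar p\,\mathbb ED(\infty)^2$ and changes it by at most $\delta\,\mathbb E\bar D^2$. Multiplying by $\bar p\le1/\delta$, we obtain
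$$\|\bar pD(\infty)\|_2^2\le3\gamma u/\delta+\delta\kappa^2u^2\le4\kappa^2\delta u^2.\tag{14}$$

*Step 2: triples.* For any $k\in N$,
$$\Big|\sum_{i,j\in N_c}d_id_jm(i,j,k)\Big|\le4\gamma us_k .$$
Here (12) handles the terms with $j\ne k$. Terms with $j=k$ occur only if $k\in N_c$, and they total at most $\kappa^3us_k^2\le\gamma us_k$.

Replace the prices of the first two entries by $\bar p$. The third entry is ranked worst exactly when both others precede it, so the sum becomes
$$\bar p\,\mathbb E[D(\infty)^2\alpha_k]+(p_k-\bar p)\,\mathbb E\int D^2\,dF_k .$$
The replacement changes the sum by at most
$$\delta\,\mathbb E[\bar D^2\alpha_k]\le\delta\kappa^3u^2a_k/(1+\bar p)^2 .$$
By (14), the first of the two terms is at most
$$\|\bar pD(\infty)\|_2\,\|\bar D\|_4\,\|\alpha_k\|_4\le2\kappa^3\sqrt\delta\,u^2a_k/(1+\bar p).$$
Since $1+\bar p\le2/\delta$, these bounds combine to give
$$(1+\bar p)\,|p_k-\bar p|\ \mathbb E\int D^2\,dF_k\le11\kappa^3\sqrt\delta\,u^2s_k .$$
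Now $\mathbb E\int dF_k=a_k$ and $|p_k-\bar p|a_k\le(1+\bar p)s_k$. So Cauchy–Schwarz gives
$$|p_k-\bar p|\ \mathbb E\int|D|\,dF_k\le4\kappa^2\delta^{1/4}us_k.\tag{15}$$

*Step 3: offer sets of any size.* Draw $S$ with independent marginals $w$, and let $J\in S+0$ be the customer's choice. Set $T_0=\infty$. The expected gain from adding a conditionally independent copy of $i$ to $S$ is
$$g_i=\mathbb E[(p_i-p_J)F_i(T_J)].$$

The derivative $\partial_if(w)$ is the expected gain from adding that copy to $S-i$. The two gains differ only when both $i$ and its copy are acceptable. They then differ by at most $2p_i$ plus the total price of the acceptable products in $S-i$. Hence $|\partial_if(w)-g_i|\le2\kappa^3Ms_i^2$, and
$$\Big|\nabla f(w)\cdot d-\sum_id_ig_i\Big|\le4\kappa^3M^2\eta\le\varepsilon/2.\tag{16}$$

Within the band, $\sum_{i\in N_c}d_ig_i$ differs from $\mathbb E[(\bar p-p_J)D(T_J)]$ by at most $\delta u$. Given $\omega$, the law of $T_k$ on the event $\{J=k\}$ is dominated by $w_k\,dF_k$. So (14) and (15) imply
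$$\Big|\sum_{i\in N_c}d_ig_i\Big|\le\delta u+\mathbb E|\bar pD(\infty)|+\sum_kw_k|p_k-\bar p|\ \mathbb E\int|D|\,dF_k\le9\kappa^2M\delta^{1/4}u .$$
Summing over the bands gives at most $27\kappa^2M^2\delta^{1/4}\le\varepsilon/2$. With (16), this proves (13).

*Step 4: premium products.* Move along straight segments from $x$ to $x+d^{\mathrm p}$, and then to $x'$. Every point $w$ on this path has $s(w)\le2M$. Taylor's formula and the premium case of (10) give
$$|f(x+d^{\mathrm p})-f(x)-\nabla f(x)\cdot d^{\mathrm p}|\le8\kappa^3M^3\delta\le\varepsilon .$$
By (13), both $|f(x')-f(x+d^{\mathrm p})|$ and $|\nabla f(x)\cdot d|$ are at most $\varepsilon$. Adding the three bounds proves the lemma. □

**Proof of Lemma 4.** We use the following property of swap rounding (Chekuri et al. 2009, Sections 3–4 and Appendix B.2). Given a point $x$ of a matroid polytope, it generates in polynomial time a martingale $X^0=x,X^1,\dots$ in $[0,1]^N$. Each step changes at most two coordinates, and the last point is the indicator vector of an independent set.

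Let $\xi^t=X^{t+1}-X^t$. Martingale increments are orthogonal, so $\sum_t\mathbb E(\xi_i^t)^2=x_i(1-x_i)$. This vanishes for large products. Hence
$$\mathbb E\sum_{t,i}s_i^2(\xi_i^t)^2\le\eta M.\tag{17}$$

Stop the process as soon as $s(X^t)>2M$, and let $\bar X$ be the stopped value. Before stopping, multilinearity and (10) give
$$f(X^{t+1})-f(X^t)\ge\nabla f(X^t)\cdot\xi^t-\kappa^3M\sum_is_i^2(\xi_i^t)^2 .$$
Therefore $\mathbb Ef(\bar X)\ge f(x)-\kappa^3M^2\eta$.

By (17), the martingale $s(X^t)$ has final variance at most $2\eta M$. It starts at or below $M$. By Kolmogorov's inequality, it ever exceeds $2M$ with probability at most $2\eta/M$. On that event, $f(\bar X)\le s(\bar X)\le2M+2\eta\le3M$. Off that event, $f(\bar X)=R(S)$. Since revenue is nonnegative,
$$\mathbb ER(S)\ge f(x)-\kappa^3M^2\eta-6\eta\ge f(x)-\varepsilon .\qquad\square$$

**Proof of Theorem 5.** Consider the correct price scaling and the seed $K$ of Lemma 2, so that $\mathbf 1_{S^\circ}\in Q_K$. Let $x$ and $x'$ be the points found in Steps 1 and 3 of SeedOpt.

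Every set earns at most $\sum_ir_i\le n$. The sample size in Step 2 therefore ensures
$$\mathbb E\sum_i|\hat g_i-\partial_if(x)|\le\varepsilon .$$
Since $\hat g\cdot x'\ge\hat g\cdot\mathbf 1_{S^\circ}$, two applications of Lemma 3 give $\mathbb Ef(x')\ge R(S^\circ)-7\varepsilon$. By Lemma 4, the rounded set has expected revenue at least
$$(1-\varepsilon)\mathrm{OPT}-8\varepsilon\ge(1-17\varepsilon)\mathrm{OPT}.$$

There are $n^{O(M/\eta)}$ seeds, and $M/\eta$ is polynomial in $\kappa/\varepsilon$. Each cell is the matroid polytope intersected with $O(n^2\delta^{-2})$ explicit inequalities. Rational linear programs of this form can be solved in polynomial time from an independence oracle (Grötschel et al. 1988).

It remains to make the data rational. The point $\mathbf 1_{S^\circ}$ satisfies the size and seminorm constraints with slack $M/2$ and $\gamma/2$. So we may round their coefficients to $O(\log(nM))$ bits and tighten them slightly. This gives a rational polytope inside $Q_K$ that still contains $\mathbf 1_{S^\circ}$. Rounding each $\hat g_i$ to within $\varepsilon/n$ loses at most a further $\varepsilon\le2\varepsilon\,\mathrm{OPT}$. The expected revenue is thus at least $(1-20\varepsilon)\mathrm{OPT}$. □
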